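# Exact Goodness-of-Fit Tests for Lifetime Families under Arbitrary Independent Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complete data, standardization makes tests of fit for the Weibull, Pareto and Fréchet families exactly parameter-free. We determine whether any test can keep this property under independent right censoring of unknown law. Call a possibly randomized test exact if its rejection probability equals the nominal level for all parameter values and all censoring laws. Nontrivial exact tests exist if and only if $n\ge3$ for the Pareto family, $n\ge4$ for the Weibull family, and $n\ge6$ for the three-parameter Burr XII family. For the Fréchet, lognormal, gamma, generalized gamma and exponentiated Weibull families they exist at no sample size. In the three positive cases, every asymptotically valid test with a standard first-order expansion has an exact version with the same local power. This version is consistent against every lifetime density that produces observable failures and departs from the family on the observable range. For Burr XII, the Weibull, Pareto and Kumaraswamy laws are excluded from the last statement.

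*Keywords.* Goodness-of-fit test; Random censoring; Similar tests; Extreme-value distributions; Burr distribution; Bounded completeness

## 1 Introduction

The min-characteristic function (minCF) $\Psi_X(t)=\mathsf E\min\{1,tX\}$ of a positive random variable is due to Falk and Stupfler (2021). Meintanis, Milošević and Jiménez-Gamero (2023) use it to build goodness-of-fit (GOF) tests for families $F_0((x/c)^\varphi)$, in particular the Weibull, Pareto and Fréchet families. After standardization by maximum likelihood, the null law of their statistic is free of $(c,\varphi)$ at every sample size, so no bootstrap is needed. They also suggest the Burr XII, exponentiated Weibull and generalized gamma families, which have a further shape parameter that standardization does not remove.

These are lifetime families, and lifetimes are commonly censored. An unknown censoring law is an infinite-dimensional nuisance parameter, and standardization does not remove it either. The basic question is then whether parameter-free testing is possible by any method at all.

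We answer this question for all six families, and for the lognormal and gamma families. The answer is not governed by invariance. The Weibull and Fréchet families are equivalent for complete data, yet under right censoring the first admits exact tests and the second admits none. The Burr XII family admits them despite its extra parameter. What decides each case is whether values of the hazard at different times satisfy a multilinear relation free of the parameters.

Section 2 states the problem and the main theorem. Section 3 gives a general obstruction to exact tests, and Section 4 constructs exact tests in the positive cases. Section 5 shows that exactness then costs no local asymptotic power, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Goodness-of-fit tests under censoring

Let $X>0$ be a lifetime with a density. Let $C\in(0,\infty]$ be an independent censoring time with law $G$. We observe $n$ independent copies of $O=(Z,\delta)$, where
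$$T=\min\{X,C\},\qquad Z=\log T,\qquad \delta=1\{X\le C\}.$$
Write $S$ and $\lambda$ for the survival function and hazard of $\log X$, and put
$$H(y)=\mathsf P(Z>y),\qquad \nu=\lambda H,\qquad \tau=\sup\{y:H(y)>0\}.$$
Then $\nu$ is the sub-density of $Z$ on $\{\delta=1\}$. The hazard is identifiable only on $(-\infty,\tau)$, and it is integrable over $(-\infty,y]$ for each $y<\tau$.

The null hypothesis is
$$\Upsilon_0:\ \text{the law of } X \text{ belongs to } \mathcal F=\{F_\vartheta:\vartheta\in\Theta\},\ \text{and } G \text{ is arbitrary}.$$
All parameters of a named family are unknown. After reparametrization, three of the hazards are
$$\text{Pareto: } \lambda=\varphi\,1\{y>\mu\},\qquad \text{Weibull: } \lambda=te^{\varphi y},\qquad \text{Burr XII: } 1/\lambda=\kappa+\beta e^{-\varphi y},$$
with $\mu\in\mathbb R$ and $\varphi,t,\kappa,\beta>0$.

Fix $\alpha\in(0,1)$. A test is a Borel function $\psi(O_1,\dots,O_n)\in[0,1]$. It is *exact*, or similar, if $\mathsf E\psi=\alpha$ throughout $\Upsilon_0$. It is *trivial* if $\mathsf E\psi=\alpha$ whenever $X$ and $C$ have densities, whether or not $\Upsilon_0$ holds.

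For complete data, exact tests usually come from invariance (David and Johnson, 1948; Matsui and Meintanis, 2023) or from sufficiency. Wijsman (1958) and Linnik (1968) construct similar tests in incomplete exponential families. Hoeffding (1977) describes the unbiased estimators of zero in families defined by linear constraints. Mattner (1996) shows that the order statistic is complete in generic smooth parametric models. Other general methods give conservative or approximate level (Berger and Boos, 1994; Barber and Janson, 2022).

Under random censoring, GOF tests are calibrated asymptotically or by resampling; see Akritas (1988), Hjort (1990) and Bothma, Allison and Visagie (2022). The classical finite-sample exception is total-time-on-test theory for a constant hazard (Barlow and Proschan, 1969), to which our Pareto construction is related. We know of no earlier result deciding the existence of exact tests for the other families below under unknown censoring.

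**Theorem 2.1.** *A nontrivial exact test of $\Upsilon_0$ exists if and only if $n\ge n_0$, where $n_0$ is as follows.*

| Family | $n_0$ |
|---|---|
| Pareto | 3 |
| Weibull | 4 |
| Burr XII | 6 |
| Fréchet, lognormal, gamma, generalized gamma, exponentiated Weibull | $\infty$ |

## 3 A criterion based on the hazard function

In this section $\mathcal F$ is any family of laws with densities and with $S_\vartheta>0$ on $\mathbb R$. For $y\in\mathbb R^k$ and $A\subset\{1,\dots,k\}$, write $\lambda_\vartheta^A(y)=\prod_{i\in A}\lambda_\vartheta(y_i)$. The empty product is 1.

**Assumption 3.1.** For every $k\le n$ and all distinct $y_1,\dots,y_k$, there are $\vartheta_1,\dots,\vartheta_{2^k}$ whose hazards are infinitely differentiable near these points and for which the matrix $\big(\lambda^A_{\vartheta_j}(y)\big)_{j,A}$ is nonsingular.

For smooth hazards, this says that the $2^k$ functions $\vartheta\mapsto\lambda^A_\vartheta(y)$ are linearly independent.

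**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Let $G_0$ be a censoring law under which $\log C$ has a positive continuous density on $\mathbb R$. Suppose that $\mathsf E\psi=\alpha$ for all $\vartheta$ and all absolutely continuous $G$ in some total-variation neighbourhood of $G_0$. Then $\psi$ is trivial.*

Thus even approximate knowledge of the censoring law does not help.

**Proposition 3.3.** *Assumption 3.1 holds for every $n$ in the Fréchet, lognormal, gamma, generalized gamma and exponentiated Weibull families. It holds for $n\le2$ in the Pareto family, for $n\le3$ in the Weibull family, and for $n\le5$ in the Burr XII family.*

There is a partial converse.

**Proposition 3.4.** *Let $\Theta\subset\mathbb R^p$ and let $\lambda_\vartheta(y)$ be jointly continuous. Suppose that the $2^n$ functions $\vartheta\mapsto\lambda^A_\vartheta(y)$ are linearly dependent for a set of $y\in\mathbb R^n$ of positive Lebesgue measure. Then a nontrivial exact test based on $n$ observations exists.*

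The Weibull and Burr XII relations used below hold on lower-dimensional sets of $y$, and require a separate construction.

**Remark 3.5.** The power of a test is continuous in total variation. Hence, in the last row of Theorem 2.1, a level-$\alpha$ test that is unbiased against all alternatives with densities satisfies the hypothesis of Theorem 3.2. Every nontrivial level-$\alpha$ test for these families is therefore biased, at every sample size. The theorem does not exclude conservative or asymptotically valid tests.

## 4 Calculation of the test statistics

For a bounded interval $I$ and $d>0$, define
$$U_I(d)=\mathsf E\big[\delta_1 1\{Z_1\in I,\ Z_2>Z_1+d\}\big]=\int_I\nu(y)H(y+d)\,dy,$$
$$V_I(d)=\mathsf E\big[\delta_1 1\{Z_1-d\in I,\ Z_2>Z_1-d\}\big]=\int_I H(y)\nu(y+d)\,dy,$$
$$W_I(d)=\int_I\nu(y)\nu(y+d)\,dy.$$
The last function is the sub-density of $Z_2-Z_1$ on $\{\delta_1=\delta_2=1,\ Z_1\in I\}$.

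The three integrands are $\lambda(y)$, $\lambda(y+d)$ and $\lambda(y)\lambda(y+d)$, each multiplied by $H(y)H(y+d)$. Censoring enters only through this common factor. Consider the identities
$$\mathsf P(\delta=1,Z\le s)\,\{U_I(d)-V_I(d)\}=0,\qquad I\subset(s,\infty),\tag{4.1}$$
$$U_{I_1}(d)V_{I_2}(d)-U_{I_2}(d)V_{I_1}(d)=0,\tag{4.2}$$
$$\int_J\det\big[\,W_{I_i}(d),\ U_{I_i}(d),\ V_{I_i}(d)\,\big]_{i=1,2,3}\;\mathrm dd=0,\qquad J\subset(0,\infty).\tag{4.3}$$
All intervals are bounded with rational endpoints, and $s,d$ are rational in (4.1) and (4.2). Each system is therefore countable.

The left sides of (4.1) and (4.2) are means of bounded kernels of three and four observations. In (4.3), $W_I(d)$ is a density at a point. However, the determinant is linear in that column, so $d$ can be read from the data. With $D=Z_2-Z_1$, the left side of (4.3) is the mean of the bounded kernel
$$\delta_1\delta_2\delta_3\delta_5\,1\{D\in J,\ Z_4>Z_3+D,\ Z_6>Z_5-D\}\,\det\big[\,1_{I_i}(Z_1),\ 1_{I_i}(Z_3),\ 1_{I_i}(Z_5-D)\,\big]_{i=1,2,3}.$$

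**Theorem 4.1.** *For every censoring law, the Pareto, Weibull and Burr XII families satisfy (4.1), (4.2) and (4.3), respectively. If $X$ has a density and $\mathsf P(\delta=1)>0$, the following equivalences hold, with hazards compared almost everywhere on $(-\infty,\tau)$.*

1. *System (4.1) holds if and only if $\lambda$ is a Pareto hazard.*
2. *System (4.2) holds if and only if $\lambda$ is a Weibull hazard.*
3. *System (4.3) holds if and only if $\lambda$ is a Pareto hazard or $1/\lambda=\kappa+\beta e^{-\varphi y}$ with $\kappa\in\mathbb R$ and $\beta,\varphi>0$.*

In part 3, $\kappa>0$ gives Burr XII and $\kappa=0$ gives Weibull. Negative $\kappa$ gives the scaled Kumaraswamy laws, with survival function $(1-(x/c)^\varphi)_+^\xi$.

**Remark 4.2.** The identities give simple sign tests.

For the Weibull family, fix $\rho>1$ and condition on
$$\delta_1=\delta_3=1,\qquad T_2>\rho T_1,\qquad \rho T_4>T_3.$$
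Then $T_1$ and $T_3/\rho$ are independent and identically distributed, so their order is a fair coin.

For the Burr XII family, put $\rho=T_2/T_1$ and condition on
$$\delta_1=\delta_2=\delta_3=\delta_5=1,\qquad \rho>1,\qquad T_4>\rho T_3,\qquad \rho T_6>T_5.$$
Then the permutation that orders $(T_1,T_3,T_5/\rho)$ is equally likely to be even or odd.

Disjoint blocks of observations thus give conditional binomial tests. No parameter is estimated, and the parameters may differ between blocks.

## 5 Local power and consistency of the tests

The sign tests discard information. We now show that no asymptotic loss is necessary. Throughout this section, $\mathcal F$ is the Pareto, Weibull or Burr XII family.

Let $P$ be a null law of $O$ with $P(\delta=1)>0$. Let $\mathcal S\subset L^2(\nu)$ be the span of the components of $\partial_\vartheta\log\lambda_\vartheta$. For the Pareto family, let $\mathcal S$ be the constants. The martingale integral
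$$M(a)=\delta a(Z)-\int_{-\infty}^Z a(y)\lambda(y)\,dy$$
is an isometry from $L^2(\nu)$ into the centred elements of $L^2(P)$ (Andersen et al., 1993, Chapter II). Put
$$\mathcal N_P=\{M(a):a\perp\mathcal S\},\qquad \mathbb G_ng=n^{-1/2}\sum_{i=1}^n g(O_i).$$
Let $p_n\in[0,1]$ be a sequence of possibly randomized p-values.

**Assumption 5.1** (at $P$). The law of $p_n$ converges to the uniform law. Moreover, for each $\varepsilon>0$ there are $g_1,\dots,g_k\in\mathcal N_P$ and a Lipschitz function $\pi:\mathbb R^k\to[0,1]$ such that
$$\limsup_{n\to\infty}\mathsf E\,|p_n-\pi(\mathbb G_ng_1,\dots,\mathbb G_ng_k)|<\varepsilon.$$

**Theorem 5.2.** *For every sequence $p_n$ there are randomized p-values $p_n^*$ with the following properties.*

1. *For every $n$, $\vartheta$ and $G$, the null law of $p_n^*$ is exactly uniform on $(0,1)$.*
2. *If Assumption 5.1 holds at $P$, then $p_n^*-p_n\to0$ in probability under $P$ and under every sequence of alternatives contiguous to $P^n$.*
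3. *Suppose that $X$ has a density, $\mathsf P(\delta=1)>0$, and $\lambda$ is not of the form listed in the corresponding part of Theorem 4.1. Then $p_n^*\to0$ in probability.*

By part 2, the powers of the two level-$\alpha$ tests differ by $o(1)$ under contiguous alternatives.

**Remark 5.3.** Assumption 5.1 expresses the usual first-order theory. Let $H(t_0)>0$, and consider the Nelson–Aalen estimator minus the cumulative hazard fitted by maximum likelihood. The standard expansion (Hjort, 1990) represents $\sqrt n$ times this process on $(-\infty,t_0]$ as $\mathbb G_nM(a_y)+o_P(1)$. Here $a_y$ is the residual of $1_{(-\infty,y]}/H$ after projection on $\mathcal S$.

Whenever this expansion holds, the assumption covers consistently calibrated continuous functionals of the process that have a continuous limit law. These include Kolmogorov–Smirnov and Cramér–von Mises statistics. Since $\Psi_X(t)=t\int_0^{1/t}\mathsf P(X>x)\,dx$, they also include weighted $L^2$ distances between the Kaplan–Meier and fitted minCFs over $t\ge e^{-t_0}$.

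**Remark 5.4.** Part 1 remains true if independent units have different censoring laws, including fixed censoring times. Indeed, the law of $O$ is affine in $G$. By polarization, the symmetrized kernels have mean zero under any product of null laws with a common $\vartheta$. The proof of part 1 uses only this fact and independence.

## 6 Conclusion and outlook

Under unknown independent censoring, parameter-free testing survives for the Pareto, Weibull and Burr XII families. The smallest sample sizes are 3, 4 and 6, and exactness costs no first-order power for tests satisfying Assumption 5.1. For the Fréchet, lognormal, gamma, generalized gamma and exponentiated Weibull families, no choice of statistic, resampling scheme or randomization gives a nontrivial exact test.

Theorem 5.2 is an existence result with an explicit but untuned construction. It gives no rate, and we make no claim about power in moderate samples. We have also not classified all baselines $F_0$. Theorem 3.2 and Proposition 3.4 leave open the general case in which hazard relations occur only on a null set of configurations.

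## 7 Appendix

**Proof of Theorem 3.2:** Let $h$ be the average of $\psi-\alpha$ over permutations of the observations. It is bounded and symmetric, and has mean zero under the null laws in the statement. We show that $\int h\,dQ^n=0$ for every law $Q$ on $\mathbb R\times\{0,1\}$ that has sub-densities.

*Step 1: a local equation.* For $A\subset\{1,\dots,n\}$, form $h_A(y)$ from $h$ as follows. Set $\delta_i=0$ for $i\notin A$, and take the difference between $\delta_i=1$ and $\delta_i=0$ for each $i\in A$. Define the distributions
$$k_A=\Big(\prod_{i\notin A}\partial_i\Big)h_A.$$
For $a,u\in C_c^\infty(\mathbb R)$, let $[a,u]$ be the signed measure with sub-density $a$ on $\{\delta=1\}$ and $-u'-a$ on $\{\delta=0\}$. Expanding each factor gives
$$\int h\;d\bigotimes_{i=1}^n[a_i,u_i]=\sum_A\Big\langle k_A,\ \prod_{i\in A}a_i(y_i)\prod_{i\notin A}u_i(y_i)\Big\rangle.\tag{7.1}$$

Fix $\vartheta$, an open set $\Omega$ on which $\lambda_\vartheta$ is smooth, and $u_1,\dots,u_n\in C_c^\infty(\Omega)$. Add $\sum_i\varepsilon_iu_i/S_\vartheta$ to the survival function of $\log C$ under $G_0$. For small $\varepsilon_i$ this gives a censoring law in the prescribed neighbourhood. The law of $O$ changes by $\sum_i\varepsilon_i[\lambda_\vartheta u_i,u_i]$.

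The mean of $h$ is a polynomial in the $\varepsilon_i$ that vanishes near zero. Its coefficient of $\varepsilon_1\cdots\varepsilon_n$ is $n!$ times (7.1) with $a_i=\lambda_\vartheta u_i$. Product test functions determine distributions, so
$$\sum_A\lambda^A_\vartheta\,k_A=0\quad\text{on }\Omega^n.\tag{7.2}$$

*Step 2: all $k_A$ vanish.* We prove, by downward induction on $j$, that they vanish near each point with exactly $j$ distinct coordinates. For $j=n$, apply (7.2) with the parameter values in Assumption 3.1. The resulting matrix has a smooth inverse near the point, which proves the claim.

Now let $j<n$. Let $C_1,\dots,C_j$ be the clusters of equal coordinates at the point, with sizes $n_1,\dots,n_j$. As local coordinates, use the cluster means $\bar y$ and the vectors $v_l$ of deviations from the mean in $C_l$. Thus $v_l$ ranges over a space of dimension $n_l-1$.

By induction, each $k_A$ is locally supported on $\{v=0\}$. A finite-order distribution with this support is locally a finite sum of terms $c(\bar y)\otimes\partial^\gamma\Delta(v)$, where $\Delta$ is the Dirac mass at zero and $c$ is a distribution (Hörmander, 1990, Theorem 2.3.5).

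Boundedness of $h_A$ restricts these terms. Fix a cluster with $n_l\ge2$ and put $r_l=|A\cap C_l|$. Apply $k_A$ to
$$\chi\cdot p(v_l)\,\omega(v_l/\varepsilon).$$
Here $\chi$ is a test function of the other coordinates, $p$ is a homogeneous polynomial of degree $s$, and $\omega$ is a radial cutoff equal to 1 near zero. The value does not depend on small $\varepsilon$. Only $n_l-r_l$ of the derivatives defining $k_A$ act on $v_l$, and the support has volume $O(\varepsilon^{n_l-1})$. The value is therefore
$$O\big(\varepsilon^{s-(n_l-r_l)+n_l-1}\big)=O(\varepsilon^{s+r_l-1}),$$
and so it is zero whenever $s+r_l\ge2$.

It is also zero when $r_l=0$ and $s=1$. In that case permutations of $C_l$ leave $k_A$ unchanged, while the average of a linear form in $v_l$ over these permutations is zero.

Hence $k_A=0$ locally if some $r_l\ge2$. Otherwise $k_A=c_B(\bar y)\otimes\Delta(v)$. By symmetry, the coefficient depends on $A$ only through $B=\{l:r_l=1\}$. Equation (7.2) becomes
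$$\sum_{B\subset\{1,\dots,j\}}\Big(\prod_{l\in B}n_l\Big)\lambda^B_\vartheta(\bar y)\,c_B(\bar y)=0.$$
Assumption 3.1 with $k=j$ gives $c_B=0$ locally for all $B$. This completes the induction.

*Step 3: lowering the degree.* Every signed measure of total mass zero with smooth compactly supported sub-densities has the form $[a,u]$. By (7.1) and approximation in $L^1$,
$$\int h\;d(Q-Q_0)^{\otimes n}=0$$
for all laws $Q,Q_0$ with sub-densities. Fix $Q_0$ and expand. This gives $\int h\,dQ^n=\int\tilde h\,dQ^{n-1}$ for a bounded symmetric $\tilde h$ that does not depend on $Q$.

The kernel $\tilde h$ satisfies the same null conditions, and Assumption 3.1 also holds for $n-1$. Repeating the argument shows that $\int h\,dQ^n$ is constant in $Q$. It vanishes at a null law, so it vanishes identically. ∎

**Proof of Proposition 3.3:** Fix distinct $y_1,\dots,y_k$. Except in the Pareto case the hazards are smooth and positive, so it suffices to exclude a nonzero multilinear relation among the $\lambda_\vartheta(y_i)$. Equivalently, we may exclude one among $m_i=1/\lambda_\vartheta(y_i)$. It is enough to do this in a subfamily.

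*Fréchet and exponentiated Weibull.* The Fréchet hazard is $\varphi z/(e^z-1)$, with $z=te^{-\varphi y}$. The exponentiated Weibull hazard with exponent 2 is $2\varphi z(e^z-1)/(2e^z-1)$, with $z=te^{\varphi y}$.

Choose $\varphi$ so that the numbers $w_i=e^{\mp\varphi y_i}$ are linearly independent over $\mathbb Q$. This excludes only countably many values, since each nonzero integer combination is a nonzero analytic function of $\varphi$. Distinct monomials in the $e^{tw_i}$ then have distinct exponential rates. These functions are therefore algebraically independent over the field $\mathbb R(t)$. Each $\lambda(y_i)$ is a nonconstant fractional linear function of $e^{tw_i}$ over that field, so the $\lambda(y_i)$ are algebraically independent too.

*Lognormal, gamma and generalized gamma.* Take $\log X\sim N(t,1)$, or take $X$ gamma with shape $1/2$ and rate $t$. Differentiation in $t$ gives $m_i'=a_im_i+b_i$, where respectively
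$$(a_i,b_i)=(t-y_i,\ 1)\qquad\text{or}\qquad(a_i,b_i)=\Big(e^{y_i}-\frac1{2t},\ -\frac1t\Big).$$
None of these equations has a rational solution. A pole could occur only at $t=0$ in the second case, where its order would have to be $1/2$. Polynomials are excluded by their behaviour at infinity. Note also that $a_i-a_j$ is a nonzero constant for $i\ne j$.

We use the minimal-relation argument of differential algebra (compare Kolchin, 1968). Order the subsets of $\{1,\dots,k\}$ totally, with smaller cardinalities first. Suppose there is a nonzero relation $\sum_Ac_A\prod_{i\in A}m_i=0$ over $\mathbb R(t)$. Choose one whose largest set $A_0$ is as small as possible, and normalize $c_{A_0}=1$. Then $A_0\ne\emptyset$.

Write $a_A=\sum_{i\in A}a_i$. Differentiate the relation and subtract $a_{A_0}$ times the relation itself. By minimality all the resulting coefficients vanish:
$$c_A'+(a_A-a_{A_0})c_A+\sum_{j\notin A}b_jc_{A\cup\{j\}}=0.\tag{7.3}$$
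Choose $i\in A_0$ and put $B=A_0\setminus\{i\}$. For $j\notin A_0$, equation (7.3) gives $c_{B\cup\{j\}}'=(a_i-a_j)c_{B\cup\{j\}}$. This rational function must therefore be zero. Equation (7.3) for $B$ now says that $-c_B$ is a rational solution of $r'=a_ir+b_i$, a contradiction. The generalized gamma family contains the gamma family.

*Weibull.* The products are $t^{|A|}\exp(\varphi\sum_{i\in A}y_i)$. For $k\le3$, distinct sets of equal size have distinct sums, so the products are independent.

*Pareto.* For $y_1<y_2$, thresholds different from both points allow the hazard pairs $(0,0)$, $(0,1)$, $(1,1)$ and $(2,2)$. These give a nonsingular matrix. The case $k=1$ is immediate.

*Burr XII.* It suffices to treat $y_1<\dots<y_5$. Suppose that a nonzero multilinear polynomial vanishes at $m_i=\kappa+\beta e^{-\varphi y_i}$ for all parameters. Scaling $(\kappa,\beta)$ shows that its homogeneous parts vanish there too. Choose a nonzero homogeneous relation $R$ of minimal degree $r$. Differentiation in $\kappa$ and minimality give $\partial R=0$, where $\partial=\sum_i\partial/\partial m_i$.

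In the Euclidean norm of the coefficients, counting subsets gives the standard identity
$$\|\partial R\|^2=\|\partial^*R\|^2+(2r-5)\|R\|^2.$$
Thus $r\le2$. Letting $\kappa\to0$ shows that the coefficients of $R$ sum to zero over each class of subsets with the same sum $\sum_{i\in A}y_i$. This excludes $r\le1$.

Distinct pairs with the same sum are disjoint, and they are the outer and inner pairs of four points. So $R=\sum_lc_lR_l$, where $R_l$ is the outer product minus the inner product after omitting point $l$. The coefficient vector $r_l$ of $\partial R_l$ has a zero in position $l$ and the entries $1,-1,-1,1$ elsewhere. Only indices with $r_l\cdot y=0$ can occur in $R$.

Solving $\sum_lc_lr_l=0$ gives $(c_1,\dots,c_5)=c(1,-1,1,-1,1)$. If $c\ne0$, then $0=(r_2-r_1)\cdot y=y_1-y_2$, a contradiction. ∎

**Proof of Proposition 3.4:** Let $(\vartheta_j)$ be dense in $\Theta$, and put
$$v_j(y)=(\lambda^A_{\vartheta_j}(y))_A,\qquad \Gamma(y)=\sum_j2^{-j}v_jv_j^\top/|v_j|^2.$$
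The kernel of $\Gamma(y)$ is the space of relations at $y$, and the orthogonal projection on it is Borel in $y$. Some column $(k_A(y))_A$ of this projection is nonzero on a set of positive measure inside a product of pairwise disjoint bounded open intervals. Set it equal to zero outside that product. The functional
$$\int\sum_Ak_A(y)\prod_{i\in A}\nu(y_i)\prod_{i\notin A}H(y_i)\,dy$$
vanishes under $\Upsilon_0$. It is the mean of the bounded kernel
$$h=\sum_A\prod_{i\in A}\delta_i\int k_A(Z_A,y_{A^c})\prod_{i\notin A}1\{Z_i>y_i\}\,dy_{A^c}.$$

Start from smooth positive lifetime and censoring densities. Perturb $(\nu,H)$ by $\sum_i\varepsilon_i(a_i,u_i)$, with smooth functions supported in the $i$th interval. For small $\varepsilon_i$ both cause-specific hazards remain positive, so the result is again a censoring model with densities. The coefficient of $\varepsilon_1\cdots\varepsilon_n$ in the functional is $\sum_A\int k_A\prod_Aa_i\prod_{A^c}u_i$, which is nonzero for some choice. Hence $\alpha+\varepsilon h$ is a nontrivial exact test for small $\varepsilon>0$. ∎

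**Proof of Theorem 4.1:** We use the following fact repeatedly.

> **(D)** Let $\eta$ be locally integrable. If, on an open interval, $\eta(\cdot+d)-\eta$ lies in a fixed finite-dimensional space for a sequence $d\downarrow0$, then the distribution $\eta'$ lies in that space.

Indeed, the difference quotients converge to $\eta'$, and finite-dimensional spaces are closed.

*Sufficiency.* A Pareto hazard is constant to the right of any $s$ with $\mathsf P(\delta=1,Z\le s)>0$. This gives (4.1). A Weibull hazard satisfies $\lambda(y+d)=e^{\varphi d}\lambda(y)$, which gives (4.2). If $1/\lambda=\kappa+\beta e^{-\varphi y}$, then
$$\lambda(y)=e^{-\varphi d}\lambda(y+d)+\kappa(1-e^{-\varphi d})\lambda(y)\lambda(y+d).$$
A Pareto hazard satisfies $\lambda(y)\lambda(y+d)=\varphi\lambda(y)$. In either case the columns in (4.3) are dependent.

*Necessity in part 1.* Let $\mu=\inf\{s:\mathsf P(\delta=1,Z\le s)>0\}$. The hazard vanishes before $\mu$. By (4.1) and (D), it is a positive constant on $(\mu,\tau)$. Integrability at $-\infty$ forces $\mu>-\infty$.

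*Necessity in part 2.* Choose $t<\tau$ such that $\lambda$ is not almost everywhere zero on $(-\infty,t)$. By (4.2), $\lambda(\cdot+d)$ is a multiple of $\lambda$ there for all small rational $d$. Fact (D) gives $\lambda'=\varphi\lambda$. Let $t\uparrow\tau$. Integrability gives $\varphi>0$.

*Necessity in part 3.* For almost every $d>0$, the determinant vanishes for all triples of rational intervals. Hence there is $(a,b,c)\ne0$, depending on $d$, such that
$$a\lambda(y)\lambda(y+d)+b\lambda(y)+c\lambda(y+d)=0\quad\text{for almost all }y<\tau-d.\tag{7.4}$$
Put $e=1\{\lambda>0\}$. If $e(y)>e(y+d)$ on a set of positive measure, then $b=0$. If the reverse inequality holds on such a set, then $c=0$. For small $d$ these cannot both happen, because $e(y)e(y+d)$ is not almost everywhere zero. Thus $e(\cdot+d)-e$ has one sign along a sequence $d\downarrow0$, and $e$ is monotone up to a null set.

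If $e$ drops to zero before $\tau$, then $b=0$. Equation (7.4) makes $\lambda$ a positive constant near $-\infty$, which is impossible. If $e$ rises from zero at a finite $\mu$, then $c=0$. The hazard is constant on $(\mu+d,\tau)$ for almost all small $d$, so it is Pareto.

In the remaining case $m=1/\lambda$ is finite almost everywhere, and it is nonconstant by integrability. Equation (7.4) becomes $a+bm(y+d)+cm(y)=0$, with $c\ne0$. Hence, on $(-\infty,\tau)$,
$$m(\cdot-d)\in\operatorname{span}\{1,m\}$$
for almost every $d>0$. Translation is continuous for local convergence in measure, so this holds for every $d\ge0$.

Translation thus acts on this two-dimensional space as a continuous matrix semigroup fixing the constants. It follows that
$$m(\cdot-d)=e^{\varphi d}m+\gamma\int_0^de^{\varphi s}ds$$
for some real $\varphi,\gamma$. By Fubini's theorem, $m$ is almost everywhere affine or of the form $\kappa+\beta e^{-\varphi y}$. Positivity and integrability of $1/m$ at $-\infty$ leave only the second form, with $\beta,\varphi>0$. ∎

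**Proof of Theorem 2.1:** The lower bounds and the infinite values follow from Theorem 3.2 and Proposition 3.3. For the three remaining families, choose positive lifetime and censoring densities that violate the corresponding system in Theorem 4.1. One of its kernels $h$, of degree $n_0$, has nonzero mean at this alternative and mean zero under $\Upsilon_0$. For small $\varepsilon>0$, the test $\alpha+\varepsilon h$ is exact and nontrivial at every $n\ge n_0$. ∎

**Proof of Theorem 5.2:** Enumerate the kernels of the relevant system as $h_1,h_2,\dots$. Symmetrize them, regard them as kernels of degree six, and scale them so that $|h_j|\le1$. At a null law $P$, let
$$\dot h_j(o)=6\,\mathsf Eh_j(o,O_2,\dots,O_6).$$

*Step 1: the closed span of the $\dot h_j$ contains $\mathcal N_P$.* Let $g\in L^2(P)$ be centred and orthogonal to every $\dot h_j$. Along the signed measures $(1+\varepsilon g)P$, the left side of each identity then has derivative zero at $\varepsilon=0$. Where $\nu>0$, the logarithmic derivative of $\lambda=\nu/H$ is the locally integrable function
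$$a_g(y)=g(y,1)-\mathsf E[g\,1\{Z>y\}]/H(y).$$
In differentiating an identity, the common factors make no contribution, since they multiply a hazard relation that vanishes at $P$.

For the Pareto family we obtain $a_g(y+d)=a_g(y)$ on $(\mu,\tau-d)$, so $a_g$ is constant. For the Weibull family we obtain that $a_g(\cdot+d)-a_g$ is constant on $(-\infty,\tau-d)$. By (D), $a_g$ is affine.

For the Burr XII family put $m=1/\lambda$ and $\dot m=-ma_g$. The integrands of $W,U,V$ are a common factor times $1$, $m(\cdot+d)$ and $m$. For almost every $d$ and almost every triple of points below $\tau-d$, therefore,
$$\det[1,\dot m(\cdot+d),m]+\det[1,m(\cdot+d),\dot m]=0.$$
Since $m(\cdot+d)-e^{-\varphi d}m$ is constant, this says that
$$\dot m(\cdot+d)-e^{-\varphi d}\dot m\in\operatorname{span}\{1,e^{-\varphi y}\}.$$
Applying (D) to $e^{\varphi y}\dot m$ gives $\dot m\in\operatorname{span}\{1,e^{-\varphi y},ye^{-\varphi y}\}$. This is the span of the parameter derivatives of $m$.

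In all three cases $a_g\in\mathcal S$. Fubini's theorem gives $\mathsf E[gM(a)]=\int aa_g\,\nu$ for bounded $a$ supported in $(-\infty,t]$ with $t<\tau$. By continuity this holds for all $a\in L^2(\nu)$. Hence $g\perp\mathcal N_P$, as required.

*Step 2: making one rule exact.* We use a discretized martingale representation, as in the hedging of an option. Related betting constructions for tests appear in Koning and van Meer (2025) and Voráček and Orabona (2025).

A *rule* is a smooth function $\pi:\mathbb R^k\to[0,1]$ with bounded derivatives, applied to the first $k$ coordinates of a sequence. Let $\zeta_P$ be a centred Gaussian sequence with the covariance of $\dot h=(\dot h_j)$. Let $\rho_P(\pi)$ be the $L^1$-Wasserstein distance from the law of $\pi(\zeta_P)$ to the uniform law. For each rule and each integer $K\ge2$, we construct an exactly uniform statistic $r_n$ such that
$$\mathsf E|r_n-\pi(\mathbb G_n\dot h)|\le\rho_P(\pi)+4/K+o(1),\tag{7.5}$$
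uniformly over null laws. Whenever $n$ is too small for a construction, we use an independent uniform variable.

Split the data into blocks of size $b=\lfloor n^{1/8}\rfloor$. For each block let $D$ be $\sqrt b$ times the vector of U-statistics with kernels $h_1,\dots,h_k$. Then $\mathsf ED=0$ exactly under $\Upsilon_0$, and $|D|\le\sqrt{kb}$. Hoeffding's decomposition gives $D=\mathbb G_b\dot h+O_{L^2}(b^{-1/2})$.

Let $\widehat\Sigma$ be the average of $DD^\top$ over the first $\lfloor\sqrt n\rfloor$ blocks. It consistently estimates the covariance of $(\dot h_1,\dots,\dot h_k)$. Denote the remaining block vectors by $D_1,\dots,D_N$, and put $Y_j=N^{-1/2}\sum_{i\le j}D_i$. Then $Y_N=\mathbb G_n\dot h+o_P(1)$. These estimates, and those below, are uniform in the null law because the kernels are bounded.

Put $x_i=(i-\tfrac12)/K$. Choose a smooth partition of unity $\chi_1,\dots,\chi_K$ on $[0,1]$, with $\chi_i$ supported within $1/K$ of $x_i$. Define a probability vector $q$ by
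$$q_i=(1-1/K)\,\chi_i\circ\pi+K^{-2}.$$
If an index $\iota$ is drawn from $q(w)$, then $\mathsf E|x_\iota-\pi(w)|\le2/K$.

With $\xi$ standard normal in $\mathbb R^k$, set
$$u(t,x)=\mathsf E_\xi\, q\big(x+\sqrt{1-t}\;\widehat\Sigma^{1/2}\xi\big),\qquad \bar q=u(0,0),$$
$$R_j=\bar q+N^{-1/2}\sum_{i\le j}\nabla u\Big(\frac{i-1}N,\,Y_{i-1}\Big)D_i.$$
The coordinates of $R_j$ sum to one. Each step is bounded by a known number $s_n=O(\sqrt{b/N})$. Stop at the first $j\ge0$ at which a coordinate is below $s_n$, or at $N$, and call the stopped vector $R$. It is a probability vector. Under $\Upsilon_0$, optional stopping gives exactly
$$\mathsf E[R\mid\widehat\Sigma]=\bar q.$$
Draw $\iota$ from $R$ and an independent uniform variable $V$, and put
$$r_n=\sum_{i<\iota}\bar q_i+V\bar q_\iota.$$
Given $\widehat\Sigma$, the index $\iota$ has law $\bar q$. Thus $r_n$ is exactly uniform.

To prove (7.5), we may work on an event on which $\widehat\Sigma$ is bounded by a constant, since its probability tends to one. Each coordinate of $u$ solves $\partial_tu+\frac12\operatorname{tr}(\widehat\Sigma\nabla^2u)=0$. Taylor's formula gives, coordinatewise and uniformly in $j$,
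$$u\Big(\frac jN,Y_j\Big)-R_j=\frac1{2N}\sum_{i\le j}\operatorname{tr}\Big\{\nabla^2u\Big(\frac{i-1}N,Y_{i-1}\Big)\big(D_iD_i^\top-\widehat\Sigma\big)\Big\}+O(b^{3/2}N^{-1/2}).$$
Replacing $\widehat\Sigma$ by $\mathsf EDD^\top$ in the last factor costs $o_P(1)$. The remaining sum is a martingale with $L^2$ norm $O(bN^{-1/2})$. By Doob's inequality, the whole difference is $o_P(1)$ uniformly in $j$.

Since $u_i\ge K^{-2}$, early stopping has probability tending to zero. Hence $R=q(Y_N)+o_P(1)$, and
$$\mathsf E|x_\iota-\pi(\mathbb G_n\dot h)|\le2/K+o(1).$$
Given $\widehat\Sigma$, the pair $(r_n,x_\iota)$ is the monotone coupling of the uniform law with the law that has weights $\bar q_i$ at the $x_i$. This coupling attains their Wasserstein distance, so
$$\mathsf E|r_n-x_\iota|\le\rho_P(\pi)+2/K+o(1).$$
This proves (7.5).

*Step 3: selecting the rule.* Fix rules $\pi_1,\pi_2,\dots$ that, in each dimension, are dense in the continuous $[0,1]$-valued functions under locally uniform convergence. Put
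$$d_P(i,j)=\mathsf E|\pi_i(\zeta_P)-\pi_j(\zeta_P)|.$$
Set aside $\ell=\lfloor n^{1/4}\rfloor$ pilot samples of size $\ell$. On each, compute $p_\ell$ and the sequence $D^{(\ell)}$ of U-statistics multiplied by $\sqrt\ell$. Let $\hat\jmath\le J_n$ minimize the pilot average of $|p_\ell-\pi_j(D^{(\ell)})|$.

Reserve another $6\ell^2$ observations for Step 4. Apply Step 2 to the remaining $n'$ observations, with rule $\pi_{\hat\jmath}$ and $K=J_n$. The result $r$ is exactly uniform, because the selection uses independent data.

Choose $J_n\to\infty$ so slowly that the following errors tend to zero, uniformly over null laws and simultaneously for $i,j\le J_n$:

- the remainder in (7.5) for $\pi_j$ and $K=J_n$;
- the difference between $d_P(i,j)$ and $\mathsf E|\pi_i-\pi_j|(\mathbb G_{n'}\dot h)$;
- in probability, the difference between $d_P(i,j)$ and the pilot average of $|\pi_i-\pi_j|(D^{(\ell)})$.

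Such a choice exists by a diagonal argument. For fixed indices, use Step 2, the uniform central limit theorem for bounded vectors, and Chebyshev's inequality.

Let Assumption 5.1 hold at $P$, and fix $\varepsilon>0$. By Step 1, tightness and density of the rules, some $j_0$ satisfies
$$\limsup_n\mathsf E|p_n-\pi_{j_0}(\mathbb G_n\dot h)|<\varepsilon.$$
In particular $\rho_P(\pi_{j_0})\le\varepsilon$. The pilot losses of $j_0$, and hence of $\hat\jmath$, are at most $\varepsilon+o_P(1)$. Therefore
$$d_P(\hat\jmath,j_0)\le2\varepsilon+o_P(1),\qquad \rho_P(\pi_{\hat\jmath})\le3\varepsilon+o_P(1).$$
Removing $o(n)$ observations changes each fixed $\mathbb G_n\dot h_j$ by $o_P(1)$. The triangle inequality and (7.5) now give $\limsup_n\mathsf E|r-p_n|\le6\varepsilon$. Thus $r-p_n\to0$ in probability.

*Step 4: consistency.* Divide the reserved observations into $\ell$ groups of $\ell$ sextuples. For each sextuple in group $j$, toss a coin with success probability $(1+h_j)/2$. Under $\Upsilon_0$ the group totals $B_1,\dots,B_\ell$ are independent $\mathrm{Bin}(\ell,1/2)$ variables. The randomized upper-tail p-value $r'$ of $\max_j|B_j-\ell/2|$ is therefore exactly uniform, and it is independent of $r$. Define
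$$p_n^*=\begin{cases}r',& r'\le1/\ell,\\ 1/\ell+(1-1/\ell)\,r,& r'>1/\ell.\end{cases}$$
This statistic is exactly uniform under $\Upsilon_0$, which proves part 1. It differs from $r$ by $o_P(1)$ under the null. Step 3 and contiguity then give part 2.

Under the hypotheses of part 3, Theorem 4.1 gives a $j$ with $\mathsf Eh_j\ne0$. For some $c>0$, we have $|B_j-\ell/2|\ge c\ell$ with probability tending to one. On this event Hoeffding's inequality yields $r'\le2\ell e^{-2c^2\ell}\le1/\ell$ for large $n$. Hence $p_n^*\to0$ in probability. ∎
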